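# Finiteness of Risk-sensitive Moments and Poissonian Dissipativity of Linear Quantum Stochastic Systems under Lur'e Type Perturbations of Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the quadratic-exponential storage function of an open quantum harmonic oscillator whose Hamiltonian has a sector bounded Lur'e type perturbation. Vladimirov and Petersen derived a partial differential equation for this function which presupposes its finiteness. We show that one nonquadratic term makes the function infinite on a dense set of times, for every initial state and every positive definite weight, provided the term is exposed to the external fields. Exposure is an algebraic condition which always holds for a stable oscillator with one nonlinearity, and also for nondegenerate noise. An example shows that it cannot be omitted. We then replace the quadratic exponent with one of Poissonian growth $x\ln x$. For Lipschitz nonlinearities, all exposed, under a quadratic stability condition and with a sub-Gaussian initial state, some storage function of this kind is bounded in time if and only if the perturbation is band-limited. The critical risk sensitivity is inversely proportional to the bandwidth up to constants, and the lower constant is optimal. The proofs use estimates for iterated commutators along quantum trajectories and a maximum principle for the moment-generating function.

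## I. Introduction

Open quantum systems coupled to memoryless boson fields are described by quantum stochastic differential equations (QSDEs) [12]. These equations are linear when the Hamiltonian is quadratic and the coupling is linear in canonical variables. The robustness of such models to nonquadratic terms in the Hamiltonian is a subject of quantum dissipativity theory [13], which gives mean square stability criteria for sector bounded [16] and Weyl quantized [17] perturbations.

In order to control all moments at once, Vladimirov and Petersen [20] proposed the risk-sensitive moment (RSM) $\mathbf E e^{X^{T}\Pi X/2}$ of the system variables $X$ as a storage function. Their main result [20, Theorem 2] is a partial differential equation (PDE) for the RSM under Lur'e type perturbations. Its perturbation term is estimated in [20, Theorem 3] under an operator inequality, whose analysis for nonquadratic perturbations is left open. Both results presuppose that the RSM is finite.

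Later work on quadratic-exponential functionals concentrated on linear dynamics and Gaussian states [21], [22], while invariant states under Weyl perturbations were studied in [23]. Polynomial moments of bosonic master equations are treated in [11]. Exponential moments of the photon number have been bounded for Gaussian and number preserving gates [19] and for the driven Kerr oscillator [14]. The closest negative observations concern Fokker–Planck equations. Arnold et al. [3] noted that a smooth potential acts unboundedly on a Gaussian weighted space of Wigner functions, and used polynomial weights for small perturbations. Stürzer and Arnold [18] observed, for a classical convolution model, that the stationary solution can lie outside the Gaussian weighted space, and used exponential weights.

In the present paper, we determine when the RSM can stay finite, and what should replace it otherwise. We consider sector bounded perturbations. If a nonquadratic term is *exposed* to the fields in the sense of Section VI, then the RSM is infinite on a dense $G_\delta$ set of times, however small the perturbation is. It is infinite at every positive time if, in addition, the system is quadratically stable, the perturbation has bounded analytic second derivatives in a strip, and the initial state has an exponential moment. For this last class, with no exposure assumption, we prove an explicit bound on exponential moments which is uniform in time. This gives the boundedness of all moments sought in [20] under checkable conditions. For exposed Lipschitz nonlinearities, the two results together characterize Poissonian tails by band-limitedness.

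Iterated commutators of the jump operators with the effective Hamiltonian are known to describe the support of an evolved state [9], [2]. Section V develops a quantitative version of this idea, in which the commutators inherit moment bounds from the state.

## II. Underlying quantum stochastic systems

We use the model of [20]. The vector $X$ of $n$ system variables satisfies $[X,X^{T}]=i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. The variables act in the Schrödinger representation on $\mathcal H=L^2(\mathbb R^{n/2})$, with Schwartz space $\mathcal S$. An $m$-dimensional quantum Wiener process $W$ has the Ito matrix $\Omega=V+iJ/2\succcurlyeq0$, with $V,J$ real. The coupling operators are $MX$, and the Hamiltonian is
$$
H=\tfrac12X^{T}RX+\sum_{k=1}^s\varphi_k(Y_k),\qquad Y_k:=c_k^{T}X, \tag{1}
$$
where $M$, $R=R^{T}$ and $C:=[c_1\ \dots\ c_s]$ are real matrices. The corresponding QSDE is
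$$
dX=Fdt+BdW,\qquad F:=AX+\sum_k\Theta c_k\varphi_k'(Y_k), \tag{2}
$$
with $B:=\Theta M^{T}$ and $A:=\Theta R+BJM/2$.

The terms of the sum in (1) will be called *channels*. After merging channels, the vectors $c_k$ are nonzero and pairwise nonparallel. Throughout, the functions $\varphi_k:\mathbb R\to\mathbb R$ are continuously differentiable and satisfy the sector bounds
$$
|\varphi_k'(y)|\le\gamma_k|y|+\delta_k,\qquad \gamma_k,\delta_k\ge0 . \tag{3}
$$
A function is called *quadratic* if it is a polynomial of degree at most two.

Fix a real matrix $\Pi\succ0$, and let
$$
\Lambda:=(X^{T}\Pi X)^{1/2},\quad \|x\|_\Pi:=(x^{T}\Pi x)^{1/2},\quad \|v\|_*:=(v^{T}\Pi^{-1}v)^{1/2},\quad \ell_k:=\|\Theta c_k\|_\Pi .
$$
The operator $\Lambda$ has a bounded inverse, and the norms $\|\Lambda^a\psi\|$, $a=0,1,\dots$, define the topology of $\mathcal S$. A polynomial of degree $a$ in $X$ is bounded relative to $\Lambda^a$. We write $[\psi]:=|\psi\rangle\langle\psi|$ and denote by $\kappa$ positive constants which may change from line to line.

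Define, on $\mathcal S$,
$$
(L_j)_{1\le j\le m}:=\sqrt\Omega MX,\qquad L_0:=-iH-\tfrac12\sum_{j=1}^mL_j^\dagger L_j . \tag{4}
$$
In view of (3),
$$
\|L_j\psi\|\le\kappa\|\Lambda^2\psi\|,\qquad j=0,\dots,m. \tag{5}
$$
The mean drift of an observable $K$ in a vector $\psi$ is
$$
\mathfrak g(K,\psi):=2\,\mathrm{Re}\langle K\psi,L_0\psi\rangle+\sum_{j=1}^m\langle L_j\psi,KL_j\psi\rangle,\qquad \mathfrak g(I,\psi)=0 . \tag{6}
$$

We recall the construction of Davies [8]. Suppose the closure of $L_0$ generates a contraction semigroup $P_t$. Then there is a strongly continuous, positive, trace nonincreasing *minimal semigroup* $\mathcal T_t$ on the trace class whose generator is given by
$$
\mathcal G\rho=L_0\rho+\rho L_0^\dagger+\sum_{j=1}^mL_j\rho L_j^\dagger \tag{7}
$$
for $\rho=[\psi]$, $\psi\in\mathrm{dom}\,L_0$. Its resolvent at $\lambda>0$ is $\sum_{i\ge0}\mathcal R\mathcal Q^i$, where $\mathcal R,\mathcal Q$ are the bounded positive maps
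$$
\mathcal R[\psi]=\int_0^\infty e^{-\lambda t}[P_t\psi]dt,\qquad \mathcal Q[\psi]=\sum_{j=1}^m\int_0^\infty e^{-\lambda t}[L_jP_t\psi]dt .
$$
The following lemma shows that (3) suffices for well-posedness. Its proof adapts the arguments of [10] and [7].

**Lemma 1.** *The closure of $L_0$ generates a contraction semigroup, and $\mathcal T_t$ preserves the trace.*

*Proof.* For $\psi\in\mathcal S$, the commutation relations and (3) give
$$
\mathfrak g(\Lambda^2,\psi)=2\,\mathrm{Re}\sum_{j,k}\Pi_{jk}\langle X_j\psi,F_k\psi\rangle+\mathrm{Tr}(\Pi BVB^{T})\|\psi\|^2\le\kappa_0\|\Lambda\psi\|^2
$$
with some $\kappa_0>0$. Hence $2\,\mathrm{Re}\langle\Lambda^2\psi,L_0\psi\rangle\le\kappa_0\|\Lambda\psi\|^2$, and this extends to $\mathrm{dom}\,\Lambda^2$ by (5). If $\eta$ is orthogonal to the range of $\kappa_0-L_0$, then $\psi=\Lambda^{-2}\eta$ satisfies
$$
0=\mathrm{Re}\langle\eta,(\kappa_0-L_0)\psi\rangle\ge\kappa_0\|\Lambda\psi\|^2/2,
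$$
so that $\eta=0$. Since $L_0$ is dissipative, the Lumer–Phillips theorem gives the first assertion.

Let $U:=I+\epsilon\Lambda^2$, $\psi\in\mathcal S$ and $\eta:=U^{-1}\psi$. Completion of the square gives
$$
\langle L_j\psi,U^{-1}L_j\psi\rangle\ge2\,\mathrm{Re}\langle L_j\eta,L_j\psi\rangle-\langle L_j\eta,UL_j\eta\rangle .
$$
Together with $L_0+L_0^\dagger+\sum_{j\ge1} L_j^\dagger L_j=0$, this yields $\mathfrak g(U^{-1},\psi)\ge-\mathfrak g(U,\eta)$. Therefore, the bounded operator $K:=\Lambda^2U^{-1}=(I-U^{-1})/\epsilon$ satisfies $\mathfrak g(K,\psi)\le\kappa_0\langle\psi,K\psi\rangle$ on $\mathcal S$, and hence on $\mathrm{dom}\,L_0$.

Integrate this inequality and $\mathfrak g(I,\cdot)=0$ along $P_t\psi$ against $e^{-\lambda t}$, with $\lambda=\kappa_0+1$. By continuity, for all $\rho\succcurlyeq0$,
$$
\mathrm{Tr}(K\mathcal R\rho)\le\mathrm{Tr}(K(\rho-\mathcal Q\rho)),\qquad \lambda\mathrm{Tr}\,\mathcal R\rho=\mathrm{Tr}(\rho-\mathcal Q\rho).
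$$
Suppose $\mathrm{Tr}(\Lambda^2\rho)<\infty$. Summing the first relation over $\mathcal Q^i\rho$ and letting $\epsilon\to0$ gives $\sum_i\mathrm{Tr}(\Lambda^2\mathcal R\mathcal Q^i\rho)<\infty$. Thus $\mathrm{Tr}\,\mathcal Q^{i+1}\rho\le\kappa\mathrm{Tr}(\Lambda^2\mathcal R\mathcal Q^i\rho)\to0$. Summing the second relation now gives $\lambda\int_0^\infty e^{-\lambda t}\mathrm{Tr}\,\mathcal T_t\rho\,dt=\mathrm{Tr}\rho$. The trace of such $\rho$ is therefore preserved, and they are dense among positive trace class operators. ∎

As usual, expectations at time $t$ of functions of the system variables are computed over the reduced state $\varpi(t):=\mathcal T_t\varpi(0)$. Since $\mathcal G$ is closed, (5) shows that every state with $\mathrm{Tr}(\rho\Lambda^4)<\infty$ belongs to its domain and satisfies (7). Also, differentiation of $\mathcal T_{t-\tau}[P_\tau\psi]$ gives
$$
\mathcal T_t[\psi]=[P_t\psi]+\sum_{j=1}^m\int_0^t\mathcal T_{t-\tau}[L_jP_\tau\psi]d\tau,\qquad\psi\in\mathrm{dom}\,L_0. \tag{8}
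$$

## III. Risk-sensitive and Poissonian moments

With $w(x):=x\ln(1+x)$, consider the following expectations at time $t$, which take values in $(0,+\infty]$:
$$
\Xi(t,\Pi):=\mathbf Ee^{\Lambda^2/2},\qquad \Psi(t,\theta):=\mathbf Ee^{\theta w(\Lambda)},\qquad \Phi(t,v):=\mathbf Ee^{v^{T}X}. \tag{9}
$$
These are the RSM of [20], the *Poissonian moment* with risk sensitivity $\theta$, and the moment-generating function. Each is lower semicontinuous in the state, being a supremum of expectations of bounded operators. The next lemma allows them to be compared.

**Lemma 2.** *For any trace class $\rho\succcurlyeq0$, any $r\ge0$ and any $\lambda>1$,*
$$
\sup_{\|v\|_*\le r}\mathrm{Tr}(\rho e^{v^{T}X})\le e^{\kappa(1+r^2)}\mathrm{Tr}(\rho e^{r\Lambda}), \tag{10}
$$
$$
\mathrm{Tr}(\rho e^{r\Lambda})\le e^{\kappa(1+r^2)}\sup_{\|v\|_*\le\lambda r}\mathrm{Tr}(\rho e^{v^{T}X}), \tag{11}
$$
*where $\kappa$ depends only on $\Theta,\Pi,\lambda$.*

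*Proof.* By Williamson's theorem, we may assume that $X$ consists of position-momentum pairs and $\Lambda^2=\sum_j\omega_j(X_{2j-1}^2+X_{2j}^2)$. Put $\omega:=\sum_j\omega_j$. The Husimi distribution $\pi_\rho$ is a positive measure on $\mathbb R^n$ with
$$
\int e^{v^{T}x}\pi_\rho(dx)=e^{|v|^2/4}\mathrm{Tr}(\rho e^{v^{T}X}).
$$
By rotation invariance in each mode, the law of $\|x\|_\Pi$ under $\pi_\rho$ depends only on the diagonal of $\rho$ in the number basis.

In the number state $(k_j)$, the operator $\Lambda$ has the value $y=(\sum_j\omega_j(2k_j+1))^{1/2}$, and $\|x\|_\Pi^2$ is distributed as a sum $\sum_j\omega_j\chi^2_{2k_j+2}$ with independent terms. Thus $\|x\|_\Pi$ is a $\sqrt\omega$-Lipschitz function of a standard Gaussian vector, with mean square $y^2+\omega$. Such a function has variance at most $\omega$ and centred moment-generating function at most $e^{\omega r^2/2}$ [15]. Its mean therefore lies in $[y,y+\sqrt\omega]$. Using Jensen's inequality for the lower bound, we obtain
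$$
\mathrm{Tr}(\rho e^{r\Lambda})\le\int e^{r\|x\|_\Pi}\pi_\rho(dx)\le e^{r\sqrt\omega+\omega r^2/2}\mathrm{Tr}(\rho e^{r\Lambda}).
$$
Now (10) follows from $v^{T}x\le\|v\|_*\|x\|_\Pi$. For (11), use $\|x\|_\Pi\le\lambda\max_vv^{T}x$, where $v$ runs over a sufficiently fine finite subset of the sphere $\|v\|_*=1$. ∎

Since $rx-\theta w(x)\le\theta e^{r/\theta}$ for $\theta>0$, inequality (10) implies
$$
\mathrm{Tr}(\rho e^{v^{T}X})\le\exp\big(\kappa e^{\|v\|_*/\theta}\big)\mathrm{Tr}(\rho e^{\theta w(\Lambda)}), \tag{12}
$$
with $\kappa$ independent of $\rho$ and $v$.

Conversely, suppose a family of states satisfies $\ln\Phi(v)\le\kappa e^{\|v\|_*/\theta'}$ for all $v$. Take $\theta<\theta''<\theta'$. Markov's inequality and (11), with $r=\theta''\ln x$ and $\lambda=\theta'/\theta''$, bound the probability of $\Lambda\ge x$ by $e^{\kappa x-\theta''x\ln x}$ for $x\geq1$. Hence the Poissonian moments of the family are uniformly bounded for each $\theta<\theta'$.

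Finally, if a state has a finite RSM with some weight $\Pi'\succ0$, then (10), applied with $\Pi'$, gives $\ln\Phi(v)\le\kappa(1+|v|^2)$. All Poissonian moments of such a state are therefore finite.

## IV. Dynamics of exponential moments

The system is called *quadratically stable* with the weight $\Pi$ if, for some $\mu>0$,
$$
(A+\Theta C\Delta C^{T})^{T}\Pi+\Pi(A+\Theta C\Delta C^{T})\preccurlyeq-2\mu\Pi \tag{13}
$$
for all $\Delta=\mathrm{diag}(\pm\gamma_k)$. If all $\varphi_k'$ are bounded, we can take $\gamma_k=0$. Then (13) is solvable whenever $A$ is Hurwitz, regardless of the size of the perturbation.

Put $u_k:=v^{T}\Theta c_k$, so that $|u_k|\le\ell_k\|v\|_*$. Condition (13) means that
$$
v^{T}A\Pi^{-1}v+\sum_k\gamma_k|u_k|\,|c_k^{T}\Pi^{-1}v|\le-\mu\|v\|_*^2 . \tag{14}
$$
Denote by $\mathcal B_r$ the ball $\|v\|_*<r$, and by $\Sigma_k(r)$ the strip $|\mathrm{Im}\,z|<r\ell_k/2$. We first derive a PDE for $\Phi$, along with the finiteness that it requires.

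**Lemma 3.** *Suppose (13) holds, each $\varphi_k$ is analytic and bounded in $\Sigma_k(r)$, and $\Phi(0,\cdot)$ is bounded on $\mathcal B_r$. Then $\Phi$ is bounded on $[0,T]\times\mathcal B_r$ for every $T$, is continuously differentiable in $t$ and smooth in $v$, and satisfies*
$$
\partial_t\Phi=v^{T}A\partial_v\Phi+\tfrac12v^{T}BVB^{T}v\,\Phi+2\sum_k\mathrm{Tr}\big(\varpi_v\,\mathrm{Im}\,\varphi_k(Y_k+iu_k/2)\big), \tag{15}
$$
*where $\varpi_v:=e^{v^{T}X/2}\varpi e^{v^{T}X/2}$.*

*Proof.* Let $K_t:=\int_0^te^{\tau A}BVB^{T}e^{\tau A^{T}}d\tau$. The unperturbed semigroup acts by
$$
\Phi(v)\mapsto e^{v^{T}K_tv/2}\Phi(e^{tA^{T}}v).
$$
For imaginary $v$, this is the standard formula for Gaussian semigroups [1]. It describes a convolution of the one-dimensional distributions, and hence holds for real $v$ as well. By (14), $e^{tA^{T}}$ maps $\mathcal B_r$ into itself.

For $f$ bounded and analytic in $\Sigma_k(r)$, analytic continuation of the Weyl relations gives
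$$
e^{v^{T}X/2}f(Y_k)=f(Y_k+iu_k/2)e^{v^{T}X/2},\qquad v\in\mathcal B_r,
$$
on the domain of $e^{v^{T}X/2}$. Take $f=e^{-ih\varphi_k}$. Conjugation of the state by $f(Y_k)$ then increases $\sup_{\mathcal B_r}\Phi$ by a factor of at most $e^{\kappa h}$, as does the unperturbed evolution over time $h$.

Trotter's formula and lower semicontinuity bound this supremum by $\kappa e^{\kappa t}$ along the boundedly perturbed Gaussian semigroup. By (11), the states of this orbit have all moments of $\Lambda$. The orbit therefore solves $\dot\rho=\mathcal G\rho$ and coincides with $\varpi(t)$.

For imaginary $v$, Duhamel's formula and the Weyl relations give
$$
\Phi(t,v)=e^{v^{T}K_tv/2}\Phi(0,e^{tA^{T}}v)+\int_0^te^{v^{T}K_\tau v/2}\Upsilon(t-\tau,e^{\tau A^{T}}v)d\tau, \tag{16}
$$
where
$$
\Upsilon(t,v):=i\sum_k\mathrm{Tr}\big(\varpi_v(t)(\varphi_k(Y_k-iu_k/2)-\varphi_k(Y_k+iu_k/2))\big).
$$
The operator $\varpi_v(t)$ is analytic in the tube $\mathrm{Re}\,v\in\mathcal B_r$, with trace norm at most $\Phi(t,\mathrm{Re}\,v)$. It is continuous in $t$ for imaginary $v$, and hence jointly continuous by Vitali's theorem. Thus (16) holds throughout the tube and can be differentiated, which gives (15). ∎

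Let $b_k(r):=\sup_{\Sigma_k(r)}|\varphi_k''|$, with $b_k(r):=+\infty$ if $\varphi_k$ has no analytic extension to this strip. Define
$$
\Gamma:=\sum_k\gamma_k\ell_k\|c_k\|_*,\qquad\alpha:=1+(4\Gamma/\mu)^2,
$$
$$
\beta(r):=\frac{\Gamma^2}\mu+\frac{r^2}2\mathrm{Tr}(\Pi BVB^{T})+\sum_k\Big(\delta_k\ell_kr+\frac{\ell_k^2r^2}2b_k(r)\Big).
$$
The following theorem is a dissipation inequality for $\ln\Phi$, in which the $\varphi_k$ need not be bounded.

**Theorem 1.** *Suppose (13) holds and, for some $r>0$, all $b_k(r)$ and $S_0:=\sup_{\mathcal B_r}\ln\Phi(0,\cdot)$ are finite. Then, for all $t\ge0$ and $v\in\mathcal B_r$,*
$$
\ln\Phi(t,v)\le e^{-\mu t/2}S_0+\frac2\mu\beta(r)-\alpha\ln\Big(1-\frac{\|v\|_*^2}{r^2}\Big). \tag{17}
$$
*In particular, $\sup_{t\ge0}\mathbf Ee^{\epsilon\Lambda}<\infty$ for $0<\epsilon<r$, so that all moments of the system variables are bounded in time.*

*Proof.* Assume first that Lemma 3 applies, and put $S:=\ln\Phi$. Differentiating $\mathrm{Tr}(\varpi_ve^{\tau Y_k})=\Phi(t,v+\tau c_k)$ twice in $\tau$ gives
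$$
y_k^2:=\mathrm{Tr}(\varpi_vY_k^2)/\Phi=(c_k^{T}\partial_vS)^2+c_k^{T}\partial_v^2S\,c_k .
$$
By Taylor's formula, $2\,\mathrm{Im}\,\varphi_k(y+iu_k/2)\le u_k\varphi_k'(y)+u_k^2b_k(r)/4$. Hence (3), (15) and the Cauchy–Schwarz inequality yield
$$
\partial_tS\le v^{T}A\partial_vS+\sum_k\gamma_k|u_k||y_k|+\beta_0-\Gamma^2/\mu,
$$
where $\beta_0$ is $\beta(r)$ with $b_k$ replaced by $b_k/2$.

Let $\phi(v):=-\alpha\ln(1-\|v\|_*^2/r^2)$ and $\mathcal M(t):=\max_{\mathcal B_r}(S-\phi)\ge0$. On bounded time intervals, the maximizers stay in a compact subset of $\mathcal B_r$. Thus $\mathcal M$ is locally Lipschitz, and $\dot{\mathcal M}=\partial_tS$ at a maximizer $v$ for almost all $t$. At this point, with $\lambda:=2\alpha/(r^2-\|v\|_*^2)$,
$$
\partial_vS=\lambda\Pi^{-1}v,\qquad\partial_v^2S\preccurlyeq\lambda\Pi^{-1}+\frac{\lambda^2}\alpha\Pi^{-1}vv^{T}\Pi^{-1}.
$$
Consequently,
$$
|y_k|\le\lambda|c_k^{T}\Pi^{-1}v|+\|c_k\|_*\big(\sqrt\lambda+\lambda\|v\|_*/\sqrt\alpha\big).
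$$
With $x:=\lambda\|v\|_*^2$, inequality (14) gives
$$
\dot{\mathcal M}\le-\mu x+\Gamma(\sqrt x+x/\sqrt\alpha)+\beta_0-\Gamma^2/\mu\le-\mu x/2+\beta_0 .
$$
The function $S$ is convex along lines through the origin and vanishes at the origin. Hence $x=v^{T}\partial_vS\ge S\ge\mathcal M$. The Gronwall–Bellman lemma now proves (17), with $\beta_0$ in place of $\beta(r)$.

In the general case, consider
$$
\varphi_{k,\epsilon}(z):=\varphi_k(0)+\int_0^z\varphi_k'(\zeta)e^{-\epsilon\zeta^2}d\zeta .
$$
These functions satisfy (3) and are bounded in $\Sigma_k(r)$. In this strip, $|\varphi_k'(z)|\le\delta_k+b_k(r)|z|$. Since $(1+2x)e^{-x}\le2$ for $x\ge0$, it follows that
$$
\limsup_{\epsilon\to0}\sup_{\Sigma_k(r)}|\varphi_{k,\epsilon}''|\le2b_k(r).
$$
The corresponding states $\varpi_\epsilon(t)$, started from $\varpi(0)$, therefore satisfy (17) up to a term $o(1)$. By (11), their moments of $\Lambda$ are bounded uniformly in $t$ and small $\epsilon$.

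On the real line, $|\varphi_k-\varphi_{k,\epsilon}|(y)\le\kappa\epsilon(1+y^4)$. With $H_\epsilon$ the modified Hamiltonian, differentiation of $\mathcal T_{t-\tau}\varpi_\epsilon(\tau)$ gives the trace norm bound
$$
\|\varpi_\epsilon(t)-\varpi(t)\|_1\le\int_0^t\|[H-H_\epsilon,\varpi_\epsilon(\tau)]\|_1d\tau\le\kappa\epsilon t .
$$
Lower semicontinuity proves (17), and the last assertion follows from (11). ∎

## V. Moment bounds for iterated commutators

We now turn to necessary conditions, assuming neither stability nor smoothness beyond (3). Products of the operators $L_j$ are then not defined a priori, and we approximate their factors by
$$
L_{0,h}:=\frac{P_h-I}h,\qquad L_{j,h}:=\frac1h\int_0^hP_{h-\tau}L_jP_\tau d\tau,\quad j\ge1, \tag{18}
$$
on $\mathrm{dom}\,L_0$. For a function $f\ge0$, let $\|\psi\|_{f,t}:=(\mathrm{Tr}(f(\Lambda)\mathcal T_t[\psi]))^{1/2}$. This is a seminorm which may take the value $+\infty$.

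**Lemma 4.** *The operators (18) extend to bounded operators. For $j\ge1$,*
$$
\|P_h\psi\|_{f,t}\le\|\psi\|_{f,t+h},\qquad\sqrt h\,\|L_{j,h}\psi\|_{f,t}\le\|\psi\|_{f,t+h}, \tag{19}
$$
$$
L_{0,2h}=L_{0,h}+\frac h2L_{0,h}^2,\qquad L_{j,2h}=L_{j,h}+\frac h2(L_{0,h}L_{j,h}+L_{j,h}L_{0,h}). \tag{20}
$$

*Proof.* By (8) and density, $[P_h\psi]\preccurlyeq\mathcal T_h[\psi]$ for all $\psi$. Substituting this into the integral in (8) and using the Cauchy–Schwarz inequality, we obtain
$$
h[L_{j,h}\psi]\preccurlyeq\int_0^h[P_{h-\tau}L_jP_\tau\psi]d\tau\preccurlyeq\mathcal T_h[\psi],\qquad\psi\in\mathrm{dom}\,L_0 .
$$
Thus $L_{j,h}$ is bounded, and the inequality between the outer terms extends to all $\psi$. Application of $\mathcal T_t$ gives (19). Splitting the integral in (18) gives $2L_{j,2h}=P_hL_{j,h}+L_{j,h}P_h$. Both identities (20) now follow from $P_h=I+hL_{0,h}$. ∎

Let $\mathcal D$ be the largest subspace of $\mathcal S$ which is invariant under $L_0,\dots,L_m$. A *Lie polynomial of degree $q$* will mean a linear combination of iterated commutators, each with exactly $q$ entries from $L_0,\dots,L_m$. The essential feature of the next lemma is that the weight in (22) does not deteriorate as $N$ grows.

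**Lemma 5.** *Suppose that, for some $\epsilon,\theta,T>0$,*
$$
\sup_{0\le t\le T}\mathrm{Tr}(e^{2\epsilon\Lambda}\mathcal T_t[\psi])\le1,\qquad\mathrm{Tr}(e^{\theta w(\Lambda)}\mathcal T_T[\psi])\le1. \tag{21}
$$
*Then $P_T\psi\in\mathcal D$. For any Lie polynomial $Z$ of degree $q\ge2$, there is $\kappa$ such that*
$$
\big\|e^{\theta w(\Lambda)/(4q+4)}Z^NP_T\psi\big\|\le(\kappa N)^{8qN},\qquad N\ge1. \tag{22}
$$

*Proof.* *Step 1: products of approximating operators.* Call a vector
$$
\eta=L_{j_l,h_l}\cdots L_{j_1,h_1}P_t\psi
$$
*admissible* if all $h_i\le1$ and $t+\sum_ih_i\le T$. Put $b:=1+\sum_i\ln(2/h_i)$, and let $\eta_i$ be the vector obtained after the first $i$ factors. By (19) and (21),
$$
\|e^{\epsilon\Lambda}P_\tau\eta_i\|\le e^b,\qquad0\le\tau\le T-t-h_1-\dots-h_i .
$$
In particular, these vectors belong to $\mathcal S$. Splitting the spectrum of $\Lambda$ at $2b/\epsilon$ gives, for every integer $a\ge0$,
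$$
\|\Lambda^aP_\tau\eta_i\|\le(2b/\epsilon)^a\|\eta_i\|+\kappa_a .
$$
By (5) and (18), it follows that $\|\eta_{i+1}\|\le\kappa(b^2\|\eta_i\|+1)$. Iteration yields
$$
\|\Lambda^a\eta\|\le\kappa_a(\kappa b)^{2l+a}, \tag{23}
$$
with constants independent of the admissible vector.

*Step 2: mixed differences.* Let $Z_1,\dots,Z_N$ be either single operators from $L_0,\dots,L_m$, in which case we put $q=1$, or all equal to $Z$. Write $Z_{i,h}$ for the result of replacing each $L_j$ with $L_{j,h}$ in $Z_i$. Let $h_*$ be the largest integer power of $2$ not exceeding $\min(1,T)/(qN)$. For a vector $\nu$ of $N$ nonnegative integers, put $|\nu|:=\sum_i\nu_i$, $h_i:=2^{-\nu_i}h_*$ and
$$
\eta(\nu):=Z_{N,h_N}\cdots Z_{1,h_1}P_{T-q\sum_ih_i}\psi .
$$
Let $\nabla\eta(\nu)$ be the mixed backward difference in all those indices $i$ for which $\nu_i\ge1$. Then $\eta(\nu)=\sum_{\nu'\le\nu}\nabla\eta(\nu')$.

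All terms of $\nabla\eta(\nu)$ can be written as operators applied to the common vector $P_t\psi$, where
$$
t:=T-q\sum_{\nu_i=0}h_i-2q\sum_{\nu_i\ge1}h_i\ge0 .
$$
An index with $\nu_i\ge1$ then contributes either the pair of factors $(Z_{i,h_i},P_{h_i}^q)$ or, with the opposite sign, the pair $(Z_{i,2h_i},I)$. The second factor of each pair stands next to $P_t\psi$.

Expand both pairs in the operators $L_{j,h_i}$ by using (20) and $P_h=I+hL_{0,h}$. Each resulting term contains at most $2q$ such operators. The terms without a scalar factor $h_i$ are the same for the two pairs, and cancel.

Thus $\nabla\eta(\nu)$ is a linear combination of admissible vectors with $l\le2qN$ and $b\le\kappa(N^2+|\nu|)$. The sum of the moduli of its coefficients is at most $\kappa^N2^{-|\nu|}$. By (23),
$$
\|\Lambda^a\nabla\eta(\nu)\|\le\kappa_a2^{-|\nu|}\big(\kappa(N^2+|\nu|)\big)^{4qN+a}. \tag{24}
$$
Hence $\eta(\nu)$ converges in $\mathcal S$ to $\sum_\nu\nabla\eta(\nu)$ as $\min_i\nu_i\to\infty$.

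*Step 3: the limit is $Z_N\cdots Z_1P_T\psi$.* For $q=1$, we use induction on $N$, starting from $P_T\psi\in\mathcal S$. Fix $h_1,\dots,h_{N-1}$, put $h:=h_N$, and write $\eta(\nu)=Z_{N,h}\eta'_h$.

As $h\to0$, the vectors $P_\tau\eta_h'$ converge in $\mathcal H$, uniformly in $0\le\tau\le h$, to the approximant $\eta_0'$ for the shorter product. They are bounded in $\mathcal S$ by Step 1, and therefore converge in $\mathcal S$. Thus $\eta(\nu)\to Z_N\eta_0'$ in $\mathcal H$ by (5) and (18).

Now let the other steps tend to zero. The induction hypothesis and (5) identify the iterated limit with $Z_N\cdots Z_1P_T\psi$. It equals the joint limit, which belongs to $\mathcal S$. This proves $P_T\psi\in\mathcal D$. The case $Z_i=Z$ follows by expanding $Z^N$ into monomials.

*Step 4: interpolation.* Let $Z_i=Z$. Commutators do not change when $L_{0,h}$ is replaced with $P_h/h$. Hence $\eta(\nu)$ is a combination of products of the operators $P_{h_i}/h_i$ and $L_{j,h_i}$, $j\ge1$, applied to $P_{T-q\sum h_i}\psi$. The time shifts in (19) add up to exactly $T$ in each product. The second condition in (21) therefore gives
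$$
\|e^{\theta w(\Lambda)/2}\eta(\nu)\|\le\kappa^N\prod_ih_i^{-q}\le(\kappa N)^{qN}2^{q|\nu|}.
$$
The same bound, with a larger $\kappa$, holds for $\nabla\eta(\nu)$. Apply Hölder's inequality to the spectral measure of $\Lambda$, giving the weight $1/(2q+2)$ to this bound and the remaining weight to (24) with $a=0$:
$$
\|e^{\theta w(\Lambda)/(4q+4)}\nabla\eta(\nu)\|\le2^{-|\nu|/2}\big(\kappa(N^2+|\nu|)\big)^{4qN}.
$$
Since $2^{-x/4}(1+x/N)^{4qN}\le\kappa^N$ for $x\ge0$, and $\sum_\nu2^{-|\nu|/4}\le\kappa^N$, summation over $\nu$ proves (22). ∎

## VI. Perturbations exposed to the fields

Consider the transposed Markov parameters of the nominal system from the noise to $Y:=C^{T}X$:
$$
\sqrt\Omega B^{T}(A^{T})^jC,\qquad j=0,\dots,n-1. \tag{25}
$$
Let $\varrho$ be the index of the first nonzero matrix in (25), and let $d_1,\dots,d_s$ be its columns. The channel $k$ is called *exposed* if $d_k\ne0$ and the operators $Y_j$ commute pairwise over the set
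$$
\mathcal J_k:=\{j:\ d_j\text{ is a nonzero complex multiple of }d_k\}.
$$
If all matrices (25) vanish, no channel is exposed. The condition does not involve the functions $\varphi_k$, and is satisfied in the following cases.

1. If $B\Omega B^{T}\succ0$, then $\mathcal J_k=\{k\}$ and all channels are exposed. The same holds for almost all $C$ if $\mathrm{rank}(B\Omega B^{T})\ge2$.
2. If $A$ is Hurwitz and $Y_1,\dots,Y_s$ commute, in particular if $s=1$, then at least one channel is exposed. Indeed, $A\Theta+\Theta A^{T}+BJB^{T}=0$ gives $\Theta C=\int_0^\infty e^{tA}BJB^{T}e^{tA^{T}}C\,dt$. This integral would vanish if all matrices (25) did.

The next lemma isolates an exposed channel. Derivatives of $\varphi_j$ are understood as tempered distributions, so that $\varphi_j^{(l)}(Y_j)$ maps $\mathcal S$ to $\mathcal S'$.

**Lemma 6.** *If the channel $k$ is exposed, there is a Lie polynomial of degree $q=(\varrho+1)(s+2)+1$ which acts on $\mathcal D$ as*
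$$
Z=\sum_{j\in\mathcal J_k}a_j\varphi_j^{(s+2)}(Y_j),\qquad a_j\ne0. \tag{26}
$$
*There is also a complex linear form $E$ in $X$ such that $E\mathcal D\subset\mathcal D$ and $[E,Y_j]\ne0$ for all $j\in\mathcal J_k$.*

*Proof.* Write $L_0=G-i\sum_j\varphi_j(Y_j)$. The quadratic operator $G$ satisfies $[X,G]=\hat AX$, where
$$
\hat A=\Theta R-iBVM,\qquad\hat A\Theta=-\Theta\hat A^{T},\qquad\hat A^{T}=A^{T}-iM^{T}\Omega B^{T}.
$$
The last equality implies, by induction, that $(\hat A^{T})^jC=(A^{T})^jC$ for $j\le\varrho$. Since $M\Theta=-B^{T}$, the vectors $E^{(j)}:=\sqrt\Omega M\hat A^jX$ satisfy
$$
[E^{(j)},Y^{T}]=-i(-1)^j\sqrt\Omega B^{T}(A^{T})^jC,\qquad j\le\varrho .
$$
For $j<\varrho$, this matrix vanishes, so that $[E^{(j)},L_0]=E^{(j+1)}$ on $\mathcal D$. Hence, for $z\in\mathbb C^m$, the form $E_z:=z^{T}E^{(\varrho)}$ acts on $\mathcal D$ as a Lie polynomial of degree $\varrho+1$, and $[E_z,Y_j]=\pm iz^{T}d_j$.

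For each $j\notin\mathcal J_k$, choose $z$ with $z^{T}d_j=0$ and $z^{T}d_k\ne0$. Complete this list to $s+2$ vectors with $z^{T}d_k\ne0$. Let $Z$ be the iterated commutator of the corresponding forms $E_z$ with $L_0$.

The contribution of $G$ vanishes because $s+2\ge3$. The identity $[E_z,f(Y_j)]=[E_z,Y_j]f'(Y_j)$ removes the channels outside $\mathcal J_k$ and gives (26). Any of the chosen forms can serve as $E$. ∎

Let
$$
\sigma_k:=\limsup_{|z|\to\infty}|z|^{-1}\ln^+|\varphi_k(z)|
$$
be the exponential type of $\varphi_k$, with $\sigma_k:=+\infty$ if $\varphi_k$ has no entire extension. By the Paley–Wiener–Schwartz theorem, $\sigma_k<\infty$ means that $\varphi_k$ is *band-limited*, with Fourier transform supported in $[-\sigma_k,\sigma_k]$.

**Theorem 2.** *There is a constant $\kappa_*$, depending only on $\Theta,\Pi,C$, with the following property. Suppose $\mathbf Ee^{\epsilon\Lambda}$ is bounded on an interval $[t_0,T]$, $t_0<T$, for some $\epsilon>0$, and $\Psi(T,\theta)<\infty$ for some $\theta>0$. Then every exposed channel is band-limited, and*
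$$
\sigma_k\ell_k\le\kappa_*/\theta .
$$

*Proof.* For small $h>0$, the operator $P_h\varpi(T-h)P_h^\dagger$ is close to $\varpi(T)$ and hence is nonzero. Thus a multiple $\psi$ of an eigenvector of $\varpi(T-h)$ satisfies $[\psi]\preccurlyeq\varpi(T-h)$ and $f_0:=P_h\psi\ne0$. After scaling $\psi$, Lemma 5 applies on $[0,h]$. Put $f_N:=Z^Nf_0\in\mathcal D$, with $Z$ from (26).

The operators $Y_j$, $j\in\mathcal J_k$, commute. After a symplectic change of variables, they are multiplications by $e_j^{T}x$, where $x\in\mathbb R^{n/2}$ and the vectors $e_j$ are nonzero and pairwise nonparallel. Then $Z$ acts on $\mathcal D$ as multiplication by the distribution
$$
g(x):=\sum_{j\in\mathcal J_k}a_j\varphi_j^{(s+2)}(e_j^{T}x).
$$

With $p$ the vector of momentum operators, Fourier inversion gives $|f(z)|\le\kappa\|e^{(|z|+1)|p|}f\|$ for complex $z$. Moreover, $e^{r|p|}\le\sum_{j,\pm}e^{\pm r\sqrt n\,p_j}$. Hence (22) and (12), the latter used with $\theta/(2q+2)$, show that $f_N$ is entire and
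$$
|f_N(z)|\le(\kappa N)^{8qN}\exp\big(\kappa e^{\kappa_1|z|/\theta}\big). \tag{27}
$$
By (19), the same bound without the first factor holds for $f_0$. The constant $\kappa_1$ can be chosen to depend only on $\Theta,\Pi,C$, since $q\le n(s+2)+1$ and there are finitely many possible sets $\mathcal J_k$.

Let $\tilde g:=f_1/f_0$. On the real open set where $f_0\ne0$, we have $g=\tilde g$ and $f_N=\tilde g^Nf_0$. The latter identity extends to the complex domain.

Fix $x_0$ with $f_0(x_0)\ne0$ and consider a complex line through $x_0$. The function $\tilde g$ has no poles on this line, because $\tilde g^Nf_0$ is entire for all $N$. Average the identity
$$
N\ln^+|\tilde g|+\ln|f_0|=\max(\ln|f_N|,\ln|f_0|)
$$
over the circle of radius $2r$ about $x_0$ in this line. The mean of $\ln|f_0|$ is at least $\ln|f_0(x_0)|$. By (27), the mean of $\ln^+|\tilde g|$ is therefore at most
$$
8q\ln(\kappa N)+\kappa e^{2\kappa_1r/\theta}/N .
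$$
For $N=\lceil e^{2\kappa_1r/\theta}\rceil$, this is at most $\kappa+16q\kappa_1r/\theta$. A nonnegative subharmonic function is bounded on the circle of radius $r$ by three times its mean over the circle of radius $2r$. Thus, wherever $f_0(z)\ne0$,
$$
\ln^+|\tilde g(z)|\le\kappa+48q\kappa_1|z-x_0|/\theta, \tag{28}
$$
with $\kappa$ independent of the line. By Riemann's extension theorem, $\tilde g$ is entire and satisfies (28) everywhere.

It remains to exclude singular parts of $g$ supported by the zeros of $f_0$. Fix $j\in\mathcal J_k$. For each other $i\in\mathcal J_k$, take a derivative along a vector orthogonal to $e_i$ but not to $e_j$, and let $D_j$ be the product of these derivatives. Then $D_jg$ is a nonzero multiple of $\varphi_j^{(l)}(e_j^{T}x)$, where $l=s+1+|\mathcal J_k|$.

For any real $y$, the analytic function $f_0$ vanishes to some finite order $i\ge0$ on the hyperplane $e_j^{T}x=y$. The form $E$ from Lemma 6 is a first-order differential operator with a nonzero constant coefficient of the normal derivative. Hence $E^if_0\in\mathcal D$ is nonzero at some point of this hyperplane. Since $gE^if_0\in\mathcal S$, the distribution $g$ is smooth near that point. So is $D_jg$, and therefore $\varphi_j$ is smooth near $y$.

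Thus $g$ is smooth everywhere, and $g=\tilde g$ by continuity. By Cauchy's estimates, $D_kg$ also obeys a bound of the form (28). Restricting it to the line spanned by $e_k$ and integrating $l$ times gives $\sigma_k\le48q\kappa_1/(|e_k|\theta)$, which proves the theorem. ∎

## VII. Finiteness of risk-sensitive moments

We will use the following classical inequality [4, Theorem 6.2.4]. If an entire function $f$ has exponential type at most $\sigma$ and is bounded on $\mathbb R$, then
$$
|f(z)|\le e^{\sigma|\mathrm{Im}\,z|}\sup_{\mathbb R}|f| . \tag{29}
$$
Applied to $(\varphi_k(z)-\varphi_k(0)-\varphi_k'(0)z)/z^2$, it shows that, under (3), $\sigma_k=0$ if and only if $\varphi_k$ is quadratic. Define the *bandwidth* of the perturbation and the *critical risk sensitivity* by
$$
\varsigma:=\max_k\sigma_k\ell_k,\qquad\theta_*:=\sup\Big\{\theta\ge0:\ \sup_{t\ge0}\Psi(t,\theta)<\infty\Big\}.
$$
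The following theorem is the main result of the paper.

**Theorem 3.** *Consider the system (1)–(3).*

*(a) Suppose some exposed channel has a nonquadratic function $\varphi_k$. Then, for every initial state, there is a dense $G_\delta$ set of times $t\ge0$ at which*
$$
\Xi(t,\Pi')=+\infty\qquad\text{for all }\Pi'\succ0. \tag{30}
$$

*(b) Suppose, in addition, that (13) holds, all $\varphi_j''$ are analytic and bounded in a strip about $\mathbb R$, and $\mathbf Ee^{\epsilon\Lambda}<\infty$ at $t=0$ for some $\epsilon>0$. Then (30) holds for every $t>0$.*

*(c) Independently of (a) and (b), suppose that (13) holds, all $\varphi_k'$ are Lipschitz, and the initial state has a finite RSM for some positive definite weight. Then $\theta_*\ge2/\varsigma$. If, moreover, all channels are exposed, then*
$$
\frac2\varsigma\le\theta_*\le\frac{\kappa_*}\varsigma, \tag{31}
$$
*with $1/0=\infty$ and $1/\infty=0$. In this case, a Poissonian moment with some $\theta>0$ is bounded in time if and only if all $\varphi_k$ are band-limited, and an RSM with some $\Pi'\succ0$ is bounded in time if and only if all $\varphi_k$ are quadratic.*

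*Proof.* (a) Since $\sigma_k>0$, we can fix a finite $\theta>\kappa_*/(\sigma_k\ell_k)$. The sets $\{t:\Psi(t,\theta)\le N\}$, $N=1,2,\dots$, are closed by lower semicontinuity. None of them contains an interval, since on such an interval both assumptions of Theorem 2 would hold. By Baire's theorem, $\Psi(t,\theta)=+\infty$ on a dense $G_\delta$ set. This implies (30), because a finite RSM makes all Poissonian moments finite (Section III).

(b) By (10), Theorem 1 applies with a small $r$. Hence an exponential moment of $\Lambda$ is bounded on $[0,\infty)$. Theorem 2 now gives $\Psi(T,\theta)=+\infty$ for every $T>0$, with $\theta$ as in (a).

(c) For the lower bound, we may assume $\varsigma<\infty$. Applying (29) to $\varphi_k''$ gives $b_k(r)\le\kappa e^{\varsigma r/2}$. The assumption on the initial state gives $S_0\le\kappa(1+r^2)$. Taking $r=\|v\|_*+1$ in (17), we obtain
$$
\sup_{t\ge0}\ln\Phi(t,v)\le\kappa(1+\|v\|_*^2)e^{\varsigma\|v\|_*/2}. \tag{32}
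$$
By the converse to (12) in Section III, $\Psi(\cdot,\theta)$ is bounded for every $\theta<2/\varsigma$. The upper bound in (31) follows from Theorem 2.

If all $\varphi_k$ are quadratic, then $\varsigma=0$, and (32) and (11) give $\mathbf Ee^{r\Lambda}\le e^{\kappa(1+r^2)}$ uniformly in time. Thus $\Lambda$ has uniformly sub-Gaussian tails, and $\Xi(\cdot,\epsilon\Pi)$ is bounded for small $\epsilon>0$. The converse follows from (a). ∎

Part (a) delimits the scope of [20, Theorems 2 and 3] for sector bounded perturbations. If an exposed channel is nonquadratic, there is no open set of pairs $(t,\Pi)$ on which the RSM is finite. Relations (17) and (32) take over the role of those theorems. For example, (32) applies to any finite sum of Josephson terms $a_k\cos(\sigma_kY_k+\phi_k)$, with arbitrary amplitudes, whenever $A$ is Hurwitz and the initial state is Gaussian.

## VIII. Sharpness of the conditions

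Both examples below use one mode with vacuum damping:
$$
\Theta=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad R=0,\qquad M=\Pi=I_2,\qquad\Omega=I_2+i\Theta .
$$
Then $A=-I_2$ and $BVB^{T}=I_2$, and $L_1,L_2$ are multiples of the annihilation operator $a=(X_1+iX_2)/\sqrt2$. The initial state is the vacuum $[\psi_0]$.

**Example 1: the constant 2 in (31) is optimal.** Let $s=1$, $Y_1=X_1$ and $\varphi_1=\cos$, so that $\varsigma=1$. Fix $T>0$ and $r\ge1/T$, and put $r_t:=re^{t-T}$. The function $\omega\mapsto\Phi(t,(i\omega,r_t))$ is the Fourier transform of the unnormalized distribution $\pi_t$ of $X_1$ in $\varpi_{(0,r_t)}(t)$. By (16), $\pi_t$ is the mild solution of
$$
\partial_t\pi=\partial_y(y\pi)+\tfrac12\partial_y^2\pi+\big(r_t^2/2+2\sinh(r_t/2)\sin y\big)\pi .
$$
The potential in this equation is bounded. Hence the Feynman–Kac formula, with a classical stationary Ornstein–Uhlenbeck process $y_t$, gives
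$$
\Phi(T,(0,r))\ge\mathbb E\exp\int_0^T2\sinh(r_t/2)\sin y_t\,dt .
$$
The event that $\sin y_t\ge1/2$ throughout $[0,T]$ has a positive probability, which does not depend on $r$. Since $r_t\ge r-1$ for $T-t\le1/r$,
$$
\ln\Phi(T,(0,r))\ge r^{-1}\sinh((r-1)/2)-\kappa .
$$
In view of (12), $\Psi(T,\theta)=+\infty$ for all $T>0$ and $\theta>2$. Thus $\theta_*=2=2/\varsigma$.

**Example 2: exposure cannot be omitted.** Let $s=3$ and
$$
Y_k:=X_1\cos(2\pi k/3)+X_2\sin(2\pi k/3).
$$
The vectors $d_k$ are nonzero and proportional, while the $Y_k$ do not commute, so no channel is exposed. For $|\zeta|<1$, put
$$
f_\zeta(y):=(1+\zeta)^{-1/2}\exp\big(\zeta y^2/(1+\zeta)\big).
$$
The vector $f_\zeta(X_1)\psi_0$ is annihilated by $a-\zeta a^\dagger$ and has unit inner product with $\psi_0$. It therefore equals $e^{\zeta a^{\dagger2}/2}\psi_0$. By rotation,
$$
f_\zeta(Y_k)\psi_0=\exp\big(\zeta e^{4\pi ik/3}a^{\dagger2}/2\big)\psi_0 .
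$$
Now take $\zeta=e^{2\pi i/3}/3$ and $\varphi_1=\varphi_2=\varphi_3:=(f_\zeta-f_{\bar\zeta})/(2i)$. Since $\mathrm{Re}(\zeta/(1+\zeta))<0$, this is a nonzero real Schwartz function, whose second derivative is bounded in every horizontal strip.

The sets $\{\zeta e^{4\pi ik/3}\}_{k=1}^3$ and $\{\bar\zeta e^{4\pi ik/3}\}_{k=1}^3$ coincide, so that $H\psi_0=0$. The vacuum is therefore stationary, and $\Xi(t,\lambda I_2)=e^{\lambda/2}$ for all $t\ge0$ and $\lambda>0$. All assumptions of Theorem 3(b) other than exposure hold in this example.

We have not determined the best upper constant $\kappa_*$ in (31), nor whether (30) holds at every positive time under the assumptions of part (a) alone.
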